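# The Price of Efficiency in Social Learning: Sharp Thresholds for Deception

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that do not know the true hypothesis can mislead the log-linear social learning rule by running it with forged likelihood functions. We ask whether any better rule would resist them. We consider finitely many hypotheses, independent observations on finite alphabets, and arbitrary protocols. A protocol is *$\rho$-efficient* if, on every honest network, it attains a fraction $\rho$ of the optimal error exponent for each pair of hypotheses. We give an inequality under which an attack misleads all $\rho$-efficient protocols. We also construct one decentralized $\rho$-efficient rule that, given an honest majority for each pair, learns the truth whenever the inequality is strictly reversed. We then show that the adversaries' power jumps at $\rho+\eta=1$, where $\eta$ is the largest total variation distance between two true likelihoods of one adversary. Above this threshold, a single adversary misleads every $\rho$-efficient protocol in every state, however large the network. (With more than two hypotheses and $\rho\le 1/2$, our attack needs an unused observation symbol.) At or below it, there is always a state in which the adversaries offset at most one bit of honest evidence each. Finally, for two hypotheses, we find the exact efficiency above which a single adversary with no observations can first learn the truth from the network and then turn the network against it.

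## I. INTRODUCTION

In *social learning*, agents on a graph identify an unknown state by combining private observations with messages from their neighbors [2]–[5]. Each agent interprets its observations through its own likelihood functions. The other agents have no independent way to check these functions, and a forged one can claim any degree of precision.

Ntemos, Bordignon, Vlaski and Sayed [1] studied the resulting *inferential attacks*. Their adversaries are *agnostic*, in that they do not know the true state, and they follow the protocol while using forged likelihoods. For two hypotheses and the log-linear rule, it is shown in [1] that one informative adversary can mislead the network whichever state is true, provided it may declare sufficiently small probabilities. The development of light-weight detection mechanisms is proposed there as a next step.

This raises the question of whether deception is a defect of one rule or a cost of learning well. The log-linear rule never asks whether an agent's data fit its declared model. Another protocol could test the fit, compare agents, or exclude outliers. On the other hand, a protocol that learns quickly must defer to an agent that really is well informed. We determine how far these two demands can be reconciled.

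### A. Prior works

Rules that tolerate Byzantine agents are given in [6], [7] under conditions on connectivity and redundancy. Error exponents under authenticated Byzantine communication are studied in [8]. Malicious agents are identified from their public beliefs in [9], and limits on decentralized decisions without adversaries appear in [10]. Attacks on a fusion center are analyzed in [11], [12].

The closest work is that of Ren, Yan and Mo [13], who introduced the trade-off between efficiency without attack and security under attack. They consider two hypotheses, identical sensors with a *known* model, and an attacker that *knows the state*. They characterize the achievable pairs of exponents, and show that for symmetric models efficiency costs no security. In our setting the adversary chooses the declared model, and one choice must work in all states. A trade-off then appears even for binary symmetric observations, and it depends on the adversary's true information.

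Several of our tools are borrowed. The change of measure behind Theorem 1 and the use of a divergence ball as an acceptance region go back to Hoeffding and Blahut [14], [15]. The detector of [13] also applies a test of fit before a fallback rule. Our fallback uses local elimination of hypotheses, as in [7], and our statistics are spread by dynamic average consensus [17].

### B. Our Contribution

We answer three questions for finite alphabets and independent observations. The negative results hold for all protocols, including centralized ones with access to the raw data. The positive results use decentralized protocols on any connected undirected graph. As in [1], they assume that adversaries execute the protocol on their forged inputs.

First, which attacks can an efficient protocol resist? Given an honest majority, and apart from a boundary case, Theorems 1 and 2 answer this exactly. One rule resists every attack that any equally efficient protocol resists.

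Second, when can agnostic adversaries succeed in every state? Theorem 3, our main result, locates the threshold at $\rho+\eta=1$. Above it, one adversary overcomes any amount of honest information, using a spare symbol if there are more than two hypotheses and $\rho\le1/2$. At or below it, each adversary is worth at most the binary entropy of $\rho$, and this constant is sharp. Theorem 4 gives the threshold for protecting a prescribed state.

Third, do adversaries need information of their own? They do in the model of [1, Lemma 1]. For two hypotheses and one adversary that may react to the network, Theorem 5 shows that this need disappears exactly when $\rho$ exceeds an explicit constant in $[2/3,1)$.

### C. Notation

Logarithms are natural. For probability mass functions (PMFs) $P,Q$, we write $D(P\|Q)$ for the KL divergence, $H(P)$ for the entropy, and $\mathrm{TV}(P,Q)=1-\sum_\zeta\min\{P(\zeta),Q(\zeta)\}$. The binary entropy is $h(\rho)\le\log 2$. For strictly positive $P,Q$ and $\lambda\in[0,1]$, let

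$$c_\lambda(P,Q)\triangleq-\log\sum_\zeta P(\zeta)^\lambda Q(\zeta)^{1-\lambda}.\tag{1}$$

This quantity is nonnegative and vanishes at $\lambda=0,1$. Every PMF $t$ satisfies

$$\lambda D(t\|P)+(1-\lambda)D(t\|Q)\ge c_\lambda(P,Q),\tag{2}$$

because the difference is the divergence from $t$ to the PMF proportional to $P^\lambda Q^{1-\lambda}$.

## II. System Model

There are $N$ agents, divided into a set $\mathcal N^n$ of normal agents and a set $\mathcal N^m$ of $f$ adversaries. The true state lies in a finite set $\Theta$ with $|\Theta|\ge2$. At time $i\ge1$, agent $k$ observes a symbol $\boldsymbol\zeta_{k,i}$ in an alphabet $\mathcal Z_k$. In state $\theta$ this symbol has PMF $L_k(\theta)=L_k(\cdot|\theta)$. The agent supplies the protocol with *declared* PMFs $\widehat L_k(\theta)$ on $\mathcal Z_k$. Normal agents have $\widehat L_k=L_k$, and a network is *honest* if all its agents are normal.

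**Assumption 1 (Observations).** The alphabets are finite with $|\mathcal Z_k|\ge2$. Given the state, observations are independent across agents and time. Declared PMFs are strictly positive. ∎

**Assumption 2 (Connected network).** The communication graph is undirected and connected. ∎

Both assumptions hold throughout. An adversary's true PMFs may have zeros. A symbol that has true probability zero in every state is called *spare*.

A *protocol* specifies, for each graph and each list of declared models, beliefs $\boldsymbol\mu_{k,i}$ over $\Theta$. These may be arbitrary functions of all agents' observations up to time $i$ and of an independent random seed. Any mechanism for detecting or excluding agents is thus part of the protocol. An *attack* is a choice of $\widehat L_k$, $k\in\mathcal N^m$, that does not depend on the true state. We impose no fixed lower bound on declared probabilities.

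Let $\theta$ be the true state. The protocol *learns* $\theta$ if $\boldsymbol\mu_{k,i}(\theta)\to1$ for all $k$. It is *misled* if some $\varphi\ne\theta$ has $\boldsymbol\mu_{k,i}(\varphi)>\boldsymbol\mu_{k,i}(\theta)$ for all $k$ and all large $i$. Both are meant almost surely (a.s.) unless a probability is given.

The Chernoff information of the declared network is

$$C(\theta,\varphi)\triangleq\max_{\lambda\in[0,1]}\sum_{k}c_\lambda\big(\widehat L_k(\theta),\widehat L_k(\varphi)\big).\tag{3}$$

We write $C^n$, $C^m$ and $C_k$ when the sum is restricted to $\mathcal N^n$, $\mathcal N^m$ and $\{k\}$. All four are symmetric in $(\theta,\varphi)$, and $C^m\le C\le C^n+C^m$.

**Definition 1 (Efficiency).** Let $0<\rho\le1$. A protocol is *$\rho$-efficient* if, on every honest network, for every agent $k$ and all $\theta\ne\varphi$,

$$\limsup_{i\to\infty}\frac1i\log\mathbb P_\theta\big(\boldsymbol\mu_{k,i}(\varphi)\ge\boldsymbol\mu_{k,i}(\theta)\big)\le-\rho\,C(\theta,\varphi).\tag{4}$$

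By Chernoff's theorem [16, Sec. 11.9], no protocol attains $\rho>1$. The centralized Bayesian posterior attains $\rho=1$. So does the log-linear rule with symmetric combination weights (*see* Appendix B).

The next assumption is used only for positive results.

**Assumption 3 (Honest majority).** For each pair $\theta\ne\varphi$, more than $f$ normal agents have $L_k(\theta)\ne L_k(\varphi)$. ∎

## III. Efficient Social Learning with Adversaries

We define the divergence of the normal agents and the total *misfit* of $\varphi$ in state $\theta$:

$$S(\theta,\varphi)\triangleq\sum_{k\in\mathcal N^n}D\big(L_k(\theta)\|L_k(\varphi)\big),\qquad \Delta(\theta,\varphi)\triangleq\sum_{k}D\big(L_k(\theta)\|\widehat L_k(\varphi)\big).\tag{5}$$

**Theorem 1 (Attacks that no efficient protocol resists).** *If an attack satisfies*

$$\Delta(\theta,\varphi)<\rho\,C(\theta,\varphi)\quad\text{for some }\varphi\ne\theta,\tag{6}$$

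*then every $\rho$-efficient protocol is misled in state $\theta$.*

*Proof.* *See* Appendix A. ∎

To interpret (6), imagine that the declared models are correct and $\varphi$ is true. Data like those actually observed then occur with probability about $e^{-i\Delta}$. An efficient protocol may prefer $\theta$ only with probability about $e^{-i\rho C}$, so it cannot afford to prefer $\theta$ on such data.

### A. An optimal guarded rule

We now construct a rule that follows the likelihoods when efficiency requires it and takes a vote otherwise. Let $A=[a_{\ell k}]$ be a symmetric stochastic matrix that is positive exactly on the edges and the diagonal, for example a Metropolis matrix [19]. Let $\boldsymbol t_{k,i}$ be the empirical PMF of agent $k$'s first $i$ symbols. The agent computes its misfit, its vote count and its declared information:

$$\begin{aligned}
\boldsymbol m_{k,i}(\theta)&=i\,D\big(\boldsymbol t_{k,i}\|\widehat L_k(\theta)\big),\\
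\boldsymbol v_{k,i}(\theta)&=\big|\{1\le j\le i:\ \theta\text{ minimizes }\boldsymbol m_{k,j}(\cdot)\}\big|,\\
r_{k,i}(\theta,\varphi,\lambda)&=i\,c_\lambda\big(\widehat L_k(\theta),\widehat L_k(\varphi)\big).
\end{aligned}\tag{7}$$

The last statistic is a curve in $\lambda$ that does not depend on the data. Each statistic $y$ in (7) is diffused by

$$\bar y_{k,i}=\sum_\ell a_{\ell k}\big(\bar y_{\ell,i-1}+y_{\ell,i}-y_{\ell,i-1}\big),\qquad \bar y_{k,0}=y_{k,0}=0.\tag{8}$$

At agent $k$ and time $i$, we say that $\varphi$ *overrules* $\theta$ if

$$\bar{\boldsymbol m}_{k,i}(\varphi)<\min\Big\{\bar{\boldsymbol m}_{k,i}(\theta),\ \rho\max_\lambda\bar r_{k,i}(\theta,\varphi,\lambda)\Big\}.\tag{9}$$

This relation has no cycles, since it implies a strict inequality between misfits. The *guarded rule* forms beliefs as follows.

- **(a)** If one hypothesis overrules all the others, set $\boldsymbol\mu_{k,i}(\theta)\propto e^{-\bar{\boldsymbol m}_{k,i}(\theta)}$.
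- **(b)** Otherwise, rank the hypotheses one at a time. At each step, consider the unranked hypotheses that no unranked hypothesis overrules, and take the one with the largest $\bar{\boldsymbol v}_{k,i}$, breaking ties by a fixed order. Set $\boldsymbol\mu_{k,i}(\theta)\propto e^{-i\,\mathrm{rank}(\theta)}$.

Up to a term common to all hypotheses, $\boldsymbol m_{k,i}(\theta)$ is the negative log-likelihood of the agent's data. Hence (a) returns exactly the log-linear beliefs with uniform priors. No agent needs to know $N$, $f$, or the graph beyond its own weights.

**Theorem 2 (Belief convergence under the guarded rule).**

1. *The guarded rule is $\rho$-efficient. On an honest network with $C(\theta,\varphi)>0$ for all pairs, its beliefs a.s. equal the log-linear beliefs from some time on.*
2. *Under Assumption 3, it learns $\theta$ under every attack that satisfies*

$$\Delta(\theta,\varphi)>\rho\,C(\theta,\varphi)\quad\text{for all }\varphi\ne\theta.\tag{10}$$

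*Proof.* *See* Appendix B. ∎

Conditions (6) and (10) leave out only the case $\min_{\varphi\neq\theta}(\Delta-\rho C)=0$. Apart from that case, and under Assumption 3, the guarded rule learns the truth whenever any $\rho$-efficient protocol does. More memory, a better graph or a fusion center cannot improve on it.

### B. The threshold for deception in every state

An agnostic adversary would like one forged model to satisfy (6) for every $\theta$. Claiming more precision raises $C$, but it also raises $\Delta$, because real observations sometimes contradict the claim. The adversaries' net gain is

$$g(\theta,\varphi)\triangleq\rho\,C^m(\theta,\varphi)-\sum_{k\in\mathcal N^m}D\big(L_k(\theta)\|\widehat L_k(\varphi)\big).\tag{11}$$

Since $C^m\le C\le C^n+C^m$, each ordered pair satisfies

$$g-S\ \le\ \rho C-\Delta\ \le\ g-(S-\rho C^n).\tag{12}$$

The amount of honest evidence that the adversaries can offset in all states at once is therefore measured by

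$$V\triangleq\sup_{\text{attacks}}\ \min_\theta\ \max_{\varphi\ne\theta}\ g(\theta,\varphi).\tag{13}$$

It is governed by the Dobrushin coefficients [18] of their true models,

$$\eta_k\triangleq\max_{\theta,\varphi}\mathrm{TV}\big(L_k(\theta),L_k(\varphi)\big).\tag{14}$$

**Theorem 3 (The efficiency–deception threshold).**

1. *Suppose $\rho+\eta_k>1$ for some adversary $k$. If $|\Theta|>2$ and $\rho\le1/2$, suppose also that $k$ has a spare symbol. Then $V=\infty$. Whatever the other agents declare, $k$ has a forged model that misleads every $\rho$-efficient protocol in every state.*

2. *Suppose $\rho+\eta_k\le1$ for every adversary. Then $V\le f\,h(\rho)$. If, moreover, Assumption 3 holds and*

$$S(\theta,\varphi)-\rho\,C^n(\theta,\varphi)>f\,h(\rho)\quad\text{for all }\theta\ne\varphi,\tag{15}$$

*then under every attack the guarded rule learns at least one state.*

3. *The constant in (15) is sharp. Let $|\Theta|=2$, $\rho<1$, and $S-\rho C^n<f\,h(\rho)$ for both ordered pairs. Then there are $f$ adversaries with $\eta_k=1-\rho$ that can mislead every $\rho$-efficient protocol in both states.*

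*Proof.* *See* Appendix C. ∎

Thus $V$ jumps from at most one bit per adversary to infinity. The jump occurs where the best-informed adversary crosses the threshold, so a coalition cannot move it by pooling weaker members.

The attack in part 1 is explicit. Let $\theta_1,\theta_2$ attain (14), and put

$$E=\{\zeta:L_k(\zeta|\theta_1)>L_k(\zeta|\theta_2)\},\quad \delta=\rho+\eta_k-1,\quad s=\frac{L_k(E^c|\theta_1)+\delta/2}{\rho}.$$

The adversary declares

$$\widehat L_k(\zeta|\theta)\propto e^{-Tw_\theta(\zeta)},\tag{16}$$

where

$$w_{\theta_1}=\frac{\mathbb 1_E}{1-s},\qquad w_{\theta_2}=\frac{\mathbb 1_{E^c}}{s}.\tag{17}$$

Its declared information is about $T$. A weighted average of its misfits in the two states is about $(1-\eta_k)T$, and comparing this with $\rho T$ gives the threshold. For two hypotheses and one adversary, any $T>(2/\delta)(\max S+2\log|\mathcal Z_k|)$ suffices. The declared probabilities are therefore very small when the network is large or $\delta$ is small. Further hypotheses are treated in Appendix C.

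The attack also defeats protocols that meet a much weaker benchmark than (4).

**Corollary 1 (Matching the best agent).** *Part 1 of Theorem 3 remains true if $C$ is replaced by $\max_\ell C_\ell$ in Definition 1. In particular, suppose that on every honest network each agent attains, for each pair, the exponent that the best agent would attain alone. Then any adversary with $\eta_k>0$ can mislead the protocol in every state.*

The threshold also gives the value of memory. Say that an adversary has *window $b$* if, at each time $i\ge b$, it feeds the protocol a fixed function of its last $b$ observations. It may choose the function, its finite output alphabet and the declared model. Let $\eta_k^{(b)}$ be (14) for $b$ independent observations.

**Corollary 2 (Adversaries with memory).** *If $\rho+\eta_k^{(b)}>1$, then adversary $k$ with window $b$ can mislead every $\rho$-efficient protocol in every state. This is the case whenever $\eta_k>0$ and $b>2\eta_k^{-2}\log(1/\rho)$. Conversely, if $\rho+\eta_k^{(b)}\le1$ for all adversaries, and Assumption 3 and (15) hold, then the guarded rule learns at least one state under every attack with window $b$.*

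*Proofs.* *See* Appendix D. ∎

### C. The threshold for protecting a given state

Part 2 of Theorem 3 excludes deception in all states, which is the adversaries' goal in [1]. It does not stop them from gambling on one state. Preventing that requires a lower efficiency. Let

$$\pi(\theta)\triangleq\min_{k\in\mathcal N^m}\min_{\zeta\in\mathcal Z_k}L_k(\zeta|\theta).$$

**Theorem 4 (Protection of a given state).** *Consider the attacks of Section II.*

1. *If $\rho>\pi(\theta)$, some attack misleads every $\rho$-efficient protocol in state $\theta$.*
2. *If $\rho\le\pi(\theta)$, and Assumption 3 and (15) hold, the guarded rule learns $\theta$ under every attack.*

*Proof.* *See* Appendix E. ∎

*Remark 1.* For two hypotheses, under Assumption 3 and (15), this gives three regimes. Let $\eta=\max_{k\in\mathcal N^m}\eta_k$. For $\rho\le\min_\theta\pi(\theta)$, the network can be made immune to all attacks. For $\min_\theta\pi(\theta)<\rho\le1-\eta$, deception can be forced in one state but not in both. For $\rho>1-\eta$, it can be forced in both. ∎

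## IV. Adversaries without Observations

Let $|\Theta|=2$, and consider a single *listening* adversary $k$ that has no observations. It declares a strictly positive model on a finite alphabet of its choice. At each time it feeds the protocol a symbol that may depend on its own past beliefs, on all past messages in the network, and on private randomness. Otherwise it executes the protocol. Define

$$S^\star\triangleq\max\{S(\theta_1,\theta_2),S(\theta_2,\theta_1)\},\qquad \rho_0\triangleq\frac{S^\star}{S^\star+C^n}.\tag{18}$$

**Theorem 5 (Deception without information).** *Let $|\Theta|=2$ and $f=1$, and let Assumption 3 hold.*

1. *If $\rho>\rho_0$, then for every $\rho$-efficient protocol and every $\gamma>0$, some listening attack misleads the protocol with probability at least $1-\gamma$ in each state. The attack reads only the adversary's own belief, at a single time.*
2. *For each $\rho$ there is a decentralized $\rho$-efficient protocol with the following property. Whenever $\rho\le\rho_0$, under every listening attack, its probabilities of being misled in the two states sum to at most one.*

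*Proof.* *See* Appendix F. ∎

The adversary claims a sensor that is almost always right but occasionally returns no reading. At first it reports no readings. Efficiency forces the protocol to rely on the normal agents, and so to reveal the truth. The adversary then starts reporting the opposite state, and efficiency forces the protocol to believe it.

*Remark 2.* Applying (2) with $t=L_\ell(\theta_1)$ and with $t=L_\ell(\theta_2)$, and summing over the normal agents $\ell$, gives $C^n\le S^\star/2$. Hence $2/3\le\rho_0<1$. If the normal agents are identical, $\rho_0$ does not depend on their number. ∎

## V. Numerical Illustration

We evaluate the formulas for the population simulated in [1]. It has 11 normal agents and 4 adversaries, each observing the state through a binary symmetric channel that is correct with probability $p>1/2$. Per agent, the divergence is $(2p-1)\log\frac p{1-p}$ and the Chernoff information is $-\log\big(2\sqrt{p(1-p)}\big)$. For both values of $p$ below, (15) holds for every $\rho$.

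**Table 1.** Efficiency above which deception can be forced.

| $p$ | One state: $1-p$ | Both states: $2(1-p)$ | Both states, by one listening adversary alone: $\rho_0$ |
|---|---|---|---|
| 0.8 | 0.2 | 0.4 | 0.788 |
| 0.9 | 0.1 | 0.2 | 0.775 |

As $p\to1/2$, the threshold $\rho_0$ tends to $4/5$.

Next, take $p=0.9$ and the attack of [1, Theorem 3], in which each adversary declares a reversed channel with error probability $\epsilon=10^{-5}$. In both states $\Delta\approx22.64$ and $C\approx25.87$, so $\Delta/C\approx0.875$. This attack was designed against the log-linear rule, yet by Theorem 1 it misleads every protocol with $\rho\ge0.88$ in both states. By Theorem 2, the guarded rule with $\rho=0.87$ learns both states under it. As $\epsilon\to0$, the ratio $\Delta/C$ tends to the threshold $0.2$ of Theorem 3.

## VI. Conclusions

Vulnerability to inferential attacks is a consequence of statistical efficiency. In the model studied here, any protocol that always does as well as its best member can be misled in every state by one informative adversary. Given an honest majority, the guarded rule turns any allowed loss of efficiency into the largest possible resistance, apart from a boundary case.

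Three questions remain open. The first is the exact threshold for more than two hypotheses when $\rho\le1/2$ and no spare symbol is available. The second is the threshold for several listening adversaries. The third is what can be guaranteed when adversaries also forge messages, a case to which only our negative results apply.

## Appendix A: Proof of Theorem 1

We prove a more general statement, which is reused below. Let $\widehat{\mathbb P}_\varphi$ be the law, in state $\varphi$, of the honest network whose true models are the declared ones.

**Lemma 1 (Change of measure).** *Suppose that, for every agent $k$, a protocol satisfies*

$$\limsup_{i\to\infty}\frac1i\log\widehat{\mathbb P}_\varphi\big(\boldsymbol\mu_{k,i}(\theta)\ge\boldsymbol\mu_{k,i}(\varphi)\big)\le-\mathcal E.$$

*Feed it symbol streams that are independent of each other and of the seed, and whose empirical PMFs converge a.s. to PMFs $R_k$. Let $J$ be a set of agents whose streams are i.i.d. If*

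$$x\triangleq\sum_kD\big(R_k\|\widehat L_k(\varphi)\big)+\sum_{k\notin J}H(R_k)<\mathcal E,$$

*then a.s. $\boldsymbol\mu_{k,i}(\varphi)>\boldsymbol\mu_{k,i}(\theta)$ for all $k$ and all large $i$.*

*Proof.* Let $\mathbb P$ be the actual law. For a history $z=(z_{k,j})_{j\le i}$ with $\mathbb P(z)>0$, define

$$\Lambda_i(z)=\sum_{j\le i}\Big[\sum_{k\in J}\log R_k(z_{k,j})-\sum_k\log\widehat L_k(z_{k,j}|\varphi)\Big].$$

Bounding the probability of the streams outside $J$ by one gives $\mathbb P(z)\le e^{\Lambda_i(z)}\widehat{\mathbb P}_\varphi(z)$. Convergence of the empirical PMFs gives $\Lambda_i/i\to x$ a.s.

Let $B_i$ be the event that some agent has $\boldsymbol\mu_{k,i}(\theta)\ge\boldsymbol\mu_{k,i}(\varphi)$. Given $z$, it depends only on the seed, so its conditional probability is the same under both laws. Choose $\gamma>0$ with $x+3\gamma<\mathcal E$. For all large $i$,

$$\mathbb P\big(B_i\cap\{\Lambda_i\le i(x+\gamma)\}\big)\le e^{i(x+\gamma)}\,\widehat{\mathbb P}_\varphi(B_i)\le e^{-i\gamma}.$$

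By the Borel–Cantelli lemma, these events a.s. occur finitely often. Since $\Lambda_i\le i(x+\gamma)$ eventually, so do the events $B_i$. ∎

Theorem 1 follows with $R_k=L_k(\theta)$, $J$ the set of all agents, and $\mathcal E=\rho C(\theta,\varphi)$. ∎

## Appendix B: Proof of Theorem 2

**Lemma 2 (Tracking).** *For a fixed graph and fixed declared models, there is a deterministic sequence $\varepsilon_i\to0$ such that, for all symbol streams, all agents and every statistic $y$ in (7),*

$$\Big|\frac Ni\,\bar y_{k,i}-\frac1i\sum_\ell y_{\ell,i}\Big|\le\varepsilon_i.$$

*Proof.* Iterating (8) gives

$$\bar y_{k,i}=\sum_{j=1}^i\sum_\ell[A^{i-j+1}]_{\ell k}\,(y_{\ell,j}-y_{\ell,j-1}).$$

Since $A$ is symmetric, stochastic and primitive, $|[A^n]_{\ell k}-1/N|\le\kappa^n$ for some $\kappa<1$.

The increments of $\boldsymbol v$ and $r$ are bounded, uniformly in $\lambda$. For $j\ge2$, an increment of $\boldsymbol m$ has the form

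$$D(t_j\|Q)+(j-1)\big[D(t_j\|Q)-D(t_{j-1}\|Q)\big],$$

where $Q$ is strictly positive and $\|t_j-t_{j-1}\|_1\le2/j$. The function $D(\cdot\|Q)$ is bounded and uniformly continuous on the simplex. Hence all increments at time $j$ are bounded in absolute value by a deterministic $d_j=o(j)$. We may take $\varepsilon_i=N^2\max_{j\le i}d_j/((1-\kappa)i)$. ∎

Write $X_i(\varphi)=\sum_\ell D(\boldsymbol t_{\ell,i}\|\widehat L_\ell(\varphi))$. After multiplication by $N/i$, the quantities $\bar{\boldsymbol m}_{k,i}(\varphi)$ and $\max_\lambda\bar r_{k,i}(\theta,\varphi,\lambda)$ are within $\varepsilon_i$ of $X_i(\varphi)$ and $C(\theta,\varphi)$, respectively.

*Part 1.* Let the network be honest with true state $\theta$. Fix $\varphi$ with $C=C(\theta,\varphi)>0$, since (4) is trivial otherwise. Let $0<\gamma<\rho C$, and suppose that $X_i(\theta)\le\rho C-\gamma$. Summing (2) over the agents, at the maximizer $\lambda$ in (3), gives

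$$\lambda X_i(\theta)+(1-\lambda)X_i(\varphi)\ge C.$$

As $X_i(\theta)<C$, it follows that $X_i(\varphi)\ge C\ge X_i(\theta)+\gamma$. Once $2\varepsilon_i<\gamma$, Lemma 2 shows that $\theta$ overrules $\varphi$ at every agent. In both (a) and (b), this implies $\boldsymbol\mu_{k,i}(\theta)>\boldsymbol\mu_{k,i}(\varphi)$.

Agent $\ell$ has at most $(i+1)^{|\mathcal Z_\ell|}$ possible empirical PMFs $t$, each of probability at most $e^{-iD(t\|L_\ell(\theta))}$ [16, Sec. 11.1]. By independence,

$$\mathbb P_\theta\big(X_i(\theta)>\rho C-\gamma\big)\le(i+1)^{\sum_\ell|\mathcal Z_\ell|}\,e^{-i(\rho C-\gamma)}.$$

Letting $\gamma\to0$ proves (4). The same argument with $\rho=1$ shows that the log-linear beliefs in (a), used at all times, are $1$-efficient.

Finally, $X_i(\theta)\to0$ a.s. If $C>0$ for all pairs, then $\theta$ eventually overrules all other hypotheses, and (a) applies from then on.

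*Part 2.* By the strong law of large numbers, $X_i(\varphi)\to\Delta(\theta,\varphi)$ a.s. The claim then follows from the next lemma, which allows arbitrary adversarial streams.

**Lemma 3 (Pathwise learning).** *Let Assumption 3 hold. Consider streams along which $\boldsymbol t_{\ell,i}\to L_\ell(\theta)$ for every normal agent $\ell$, and $\liminf_iX_i(\varphi)>\rho C(\theta,\varphi)$ for all $\varphi\ne\theta$. Then the guarded rule has $\boldsymbol\mu_{k,i}(\theta)\to1$ for all $k$.*

*Proof.* By Lemma 2, for large $i$ no hypothesis overrules $\theta$ at any agent.

For a normal agent $\ell$, we have $\boldsymbol m_{\ell,i}(\varphi)/i\to D(L_\ell(\theta)\|L_\ell(\varphi))$. Also, $\boldsymbol m_{\ell,i}(\varphi)=\boldsymbol m_{\ell,i}(\theta)$ whenever $L_\ell(\varphi)=L_\ell(\theta)$. So this agent eventually votes for exactly those $\varphi$ with $L_\ell(\varphi)=L_\ell(\theta)$. An adversary changes a difference of vote counts by at most one per step. Assumption 3 therefore gives

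$$\liminf_{i\to\infty}\frac1i\sum_\ell\big(\boldsymbol v_{\ell,i}(\theta)-\boldsymbol v_{\ell,i}(\varphi)\big)\ge1\qquad(\varphi\ne\theta).$$

At large times when (b) applies, $\theta$ is thus ranked first, and $\boldsymbol\mu_{k,i}(\theta)\ge1-|\Theta|e^{-i}$.

At large times when (a) applies, the hypothesis that overrules all others must be $\theta$. By (9) and Lemma 2,

$$\frac Ni\log\frac{\boldsymbol\mu_{k,i}(\theta)}{\boldsymbol\mu_{k,i}(\varphi)}\ge X_i(\varphi)-\rho C(\theta,\varphi)-2\varepsilon_i.$$

The right side has a positive lower limit, which completes the proof. ∎

## Appendix C: Proof of Theorem 3

We begin with two auxiliary lemmas. Write $\langle P,w\rangle=\sum_\zeta P(\zeta)w(\zeta)$.

**Lemma 4 (Scaling a forged model).** *Let $\widehat L_k$ have the form (16), with $T\geq0$ and $\min_\zeta w_\theta(\zeta)=0$ for every $\theta$. For $\theta\ne\varphi$ and $\lambda\in[0,1]$, define the slope*

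$$\Gamma=\rho\min_\zeta\big[\lambda w_\varphi(\zeta)+(1-\lambda)w_\theta(\zeta)\big]-\langle L_k(\theta),w_\varphi\rangle.$$

*Then*

$$\rho\,C_k(\theta,\varphi)-D\big(L_k(\theta)\|\widehat L_k(\varphi)\big)-H\big(L_k(\theta)\big)\ge T\,\Gamma-2\log|\mathcal Z_k|.\tag{19}$$

*Proof.* The normalizing sums in (16) lie in $[1,|\mathcal Z_k|]$. The lower bound gives

$$c_\lambda\big(\widehat L_k(\varphi),\widehat L_k(\theta)\big)\ge T\min_\zeta\big[\lambda w_\varphi+(1-\lambda)w_\theta\big]-\log|\mathcal Z_k|.$$

The two subtracted terms in (19) sum to $\langle L_k(\theta),-\log\widehat L_k(\varphi)\rangle$. By the upper bound, this is at most $T\langle L_k(\theta),w_\varphi\rangle+\log|\mathcal Z_k|$. ∎

**Lemma 5 (Cost of a component).** *If PMFs $P,t$ satisfy $P\ge\rho t$ entrywise, then for every strictly positive $Q$,*

$$D(P\|Q)\ge\rho D(t\|Q)-h(\rho).$$

*Proof.* If $\rho=1$, then $P=t$. Otherwise write $P=\rho t+(1-\rho)t'$ for a PMF $t'$. The entropy of a mixture satisfies $H(P)\le\rho H(t)+(1-\rho)H(t')+h(\rho)$. Since $\langle P,-\log Q\rangle$ is linear in $P$,

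$$D(P\|Q)\ge\rho D(t\|Q)+(1-\rho)D(t'\|Q)-h(\rho),$$

and the middle term is nonnegative. ∎

*Part 1.* We choose the functions $w$ so that every $\theta$ has a target $\varphi$ with positive slope for some $\lambda$. This suffices. Indeed, the other agents contribute finite constants to $\Delta$, and $C\ge C^m\ge C_k$. By (19), both $g(\theta,\varphi)$ and

$$\rho\,C_k(\theta,\varphi)-\Delta(\theta,\varphi)\tag{20}$$

then tend to infinity with $T$, for all the chosen pairs at once. Hence $V=\infty$, and Theorem 1 applies in every state.

Since $\eta_k>1-\rho\ge0$, both $E$ and $E^c$ contain symbols that are not spare. Let $\alpha=L_k(E^c|\theta_1)$ and $\beta=L_k(E|\theta_2)$. Then $\alpha+\beta=1-\eta_k=\rho-\delta$, so $0<s<1$ and

$$\rho s-\alpha=\rho(1-s)-\beta=\delta/2.$$

The functions (17) satisfy $s\,w_{\theta_2}+(1-s)w_{\theta_1}\equiv1$. State $\theta_1$ with target $\theta_2$ therefore has slope $\rho-\alpha/s\ge\delta/2$. State $\theta_2$ with target $\theta_1$ has slope $\rho-\beta/(1-s)\ge\delta/2$. This settles $|\Theta|=2$ and gives the stated bound on $T$.

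For the remaining states $\theta\notin\{\theta_1,\theta_2\}$, there are two cases.

*Case $\rho>1/2$.* One of $E,E^c$ has probability at most $1/2$ under $L_k(\theta)$. Call it $B$. By (17), some $\varphi\in\{\theta_1,\theta_2\}$ has $w_\varphi=u\mathbb 1_B$ with $u>0$. Choose $\lambda\in(1/(2\rho),1)$ and set

$$w_\theta=\frac{\lambda u}{1-\lambda}\,\mathbb 1_{B^c}.$$

Then $\lambda w_\varphi+(1-\lambda)w_\theta\equiv\lambda u$, and the slope is at least $u(\rho\lambda-1/2)>0$.

*Case of a spare symbol $\zeta_0$.* Fix $K>2/(\rho s)$, and reset $w_{\theta_1}(\zeta_0)=w_{\theta_2}(\zeta_0)=K$. Both functions still have minimum zero. The two slopes above are unchanged, because $K>1$ and $\zeta_0$ has true probability zero. For each remaining $\theta$, let $w_\theta$ equal $0$ at $\zeta_0$ and $K$ elsewhere. With target $\theta_2$ and $\lambda=1/2$, the slope is at least $\rho K/2-1/s>0$.

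*Part 2.* Fix an attack. For each $\theta$, let $\sigma(\theta)$ maximize $g(\theta,\varphi)$ over $\varphi\ne\theta$. The map $\sigma$ has a cycle. Choose $\theta$ on this cycle to maximize $C^m(\theta,\sigma(\theta))$. Let $\varphi=\sigma(\theta)$, and let $\theta'$ be the predecessor of $\theta$ on the cycle. Then

$$C^m(\theta',\theta)\le C^m(\theta,\varphi).\tag{21}$$

For each adversary $k$, the pointwise minimum of $L_k(\theta')$ and $L_k(\theta)$ has mass at least $1-\eta_k\ge\rho$. Normalizing it gives a PMF $t_k$ with $\rho t_k\le L_k(\theta')$ and $\rho t_k\le L_k(\theta)$.

Let $\lambda$ attain $C^m(\theta,\varphi)$. Using (21) and Lemma 5, and then (2), we obtain

$$\begin{aligned}
&\lambda\,g(\theta',\theta)+(1-\lambda)\,g(\theta,\varphi)\\
&\quad\le\rho C^m(\theta,\varphi)+f\,h(\rho)-\rho\sum_{k\in\mathcal N^m}\Big[\lambda D\big(t_k\|\widehat L_k(\theta)\big)+(1-\lambda)D\big(t_k\|\widehat L_k(\varphi)\big)\Big]\\
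&\quad\le f\,h(\rho).
\end{aligned}$$

So at least one of $g(\theta',\sigma(\theta'))$ and $g(\theta,\sigma(\theta))$ is at most $f\,h(\rho)$. In that state, the gain toward every target is at most $f\,h(\rho)$. This proves the bound on $V$. By (12) and (15), the same state satisfies (10), and Theorem 2 applies.

*Part 3.* Give each adversary the alphabet $\{1,2,\perp\}$ and the true model $L_k(j|\theta_j)=1-\rho$, $L_k(\perp|\theta_j)=\rho$. Then $\eta_k=1-\rho$. For small $q,\epsilon>0$, let it declare

$$\widehat L_k(\perp|\theta_j)=q,\qquad\widehat L_k(j|\theta_j)=\epsilon,\qquad\widehat L_k(3-j|\theta_j)=1-q-\epsilon.$$

As $\epsilon\to0$, its declared $c_\lambda$ tends to $\log(1/q)$ for each $\lambda\in(0,1)$. For $\theta\ne\varphi$,

$$D\big(L_k(\theta)\|\widehat L_k(\varphi)\big)\to\rho\log\frac1q-h(\rho)-(1-\rho)\log(1-q).$$

The maximum defining $C^n$ is attained at some $\lambda\in(0,1)$, because the sum is nonnegative and vanishes at the endpoints. Using this $\lambda$ in (3) gives

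$$\liminf_{\epsilon\to0}\,(\rho C-\Delta)\ge f\,h(\rho)-(S-\rho C^n)+f(1-\rho)\log(1-q).$$

For small $q$, the right side is positive for both ordered pairs. Theorem 1 then applies in both states for small $\epsilon$. ∎

## Appendix D: Proofs of Corollaries 1 and 2

For Corollary 1, choose $T$ so that (20) is positive for every state and its target. Then apply Lemma 1 with $\mathcal E=\rho\max_\ell C_\ell(\theta,\varphi)$.

For Corollary 2, note that a stream with window $b$ is stationary from time $b$ on, and splits into $b$ i.i.d. subsequences. Its empirical PMF therefore converges a.s. to its marginal $R_k(\theta)$. By data processing, the Dobrushin coefficient of $R_k$ is at most $\eta_k^{(b)}$.

Suppose $\rho+\eta_k^{(b)}\le1$ for all adversaries. The proof of part 2 of Theorem 3, with $R_k$ in place of $L_k$, gives a state in which the hypotheses of Lemma 3 hold a.s.

Suppose instead that $\rho+\eta_k^{(b)}>1$. Let adversary $k$ feed the indicator of an event attaining $\eta_k^{(b)}$, using an alphabet with one further, spare symbol. Let the other adversaries feed their raw observations with fixed declared models. Then $R_k$ has Dobrushin coefficient $\eta_k^{(b)}$, and we apply the construction of part 1 to $R_k$. Inequality (19) already includes the entropy term that Lemma 1 requires when $k\notin J$. Hence that lemma applies in every state for large $T$.

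Finally, the Cauchy–Schwarz inequality gives $\sum_\zeta\sqrt{P(\zeta)Q(\zeta)}\le\sqrt{1-\mathrm{TV}(P,Q)^2}$. Since $\min\{x,y\}\le\sqrt{xy}$, applying this to a pair that attains $\eta_k$ yields

$$1-\eta_k^{(b)}\le(1-\eta_k^2)^{b/2}\le e^{-b\eta_k^2/2}.$$

This is less than $\rho$ for the stated $b$. ∎

## Appendix E: Proof of Theorem 4

*Part 1.* Choose an adversary $k$ and a symbol $\zeta_0$ with $L_k(\zeta_0|\theta)<\rho$. Choose $\varphi\ne\theta$ and $\lambda\in(0,1)$ with $\rho\lambda>L_k(\zeta_0|\theta)$. In (16), put

$$w_\varphi=\mathbb 1_{\{\zeta_0\}},\qquad w_\theta=\frac\lambda{1-\lambda}\,\mathbb 1_{\mathcal Z_k\setminus\{\zeta_0\}},$$

and let all other functions $w$ vanish. The other adversaries declare any fixed models. The slope is $\rho\lambda-L_k(\zeta_0|\theta)>0$. By Lemma 4, condition (6) holds for large $T$.

*Part 2.* Under any attack, each adversary satisfies $L_k(\zeta|\theta)\ge\rho\ge\rho\widehat L_k(\zeta|\theta)$. Apply Lemma 5 and then (2), both with $t=\widehat L_k(\theta)$. For every $\varphi\neq\theta$ and every $\lambda$,

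$$D\big(L_k(\theta)\|\widehat L_k(\varphi)\big)\ge\rho D\big(\widehat L_k(\theta)\|\widehat L_k(\varphi)\big)-h(\rho)\ge\rho\,c_\lambda\big(\widehat L_k(\theta),\widehat L_k(\varphi)\big)-h(\rho).$$

Summing over the adversaries and maximizing over $\lambda$ gives $g(\theta,\varphi)\le f\,h(\rho)$. By (12) and (15), condition (10) holds, and Theorem 2 applies. ∎

## Appendix F: Proof of Theorem 5

Assumption 3 gives $S^\star>0$ and $C^n>0$.

*Part 1.* On the alphabet $\{1,2,\perp\}$, the adversary declares

$$\widehat L_k(\perp|\theta_j)=e^{-S^\star},\qquad\widehat L_k(j|\theta_j)=1-e^{-S^\star}-\epsilon,\qquad\widehat L_k(3-j|\theta_j)=\epsilon.$$

As in part 3 of Theorem 3, $\liminf_{\epsilon\to0}C\ge C^n+S^\star$. Since $\rho>\rho_0$, we can fix $\epsilon>0$ so that

$$S^\star<\rho\,C.\tag{22}$$

Let $\theta$ be the true state and $\varphi$ the other one. We first examine two streams that use no feedback.

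Suppose the adversary always feeds $\perp$. This stream is i.i.d., and the total misfit of the *true* state is $-\log\widehat L_k(\perp|\theta)=S^\star$. By (22) and Lemma 1, with the roles of the hypotheses exchanged, all agents a.s. eventually prefer $\theta$. So there is a time $n$ such that, in each state, the adversary's belief $\boldsymbol\mu_{k,n}$ strictly prefers the truth with probability at least $1-\gamma$.

Suppose instead that the adversary feeds i.i.d. symbols from $\widehat L_k(\varphi)$. The total misfit of $\varphi$ is now $S(\theta,\varphi)\le S^\star<\rho C$. By Lemma 1, the protocol is a.s. misled. This remains true conditionally on the first $n$ symbols being $\perp$, since that event has positive probability. Hence the protocol is a.s. misled by $n$ copies of $\perp$ followed by i.i.d. symbols from $\widehat L_k(\varphi)$.

The listening attack feeds $\perp$ until time $n$. It then feeds i.i.d. symbols from the declared PMF of the hypothesis that $\boldsymbol\mu_{k,n}$ ranks lower, breaking ties arbitrarily. Draw both possible continuations in advance. With probability at least $1-\gamma$, the resulting stream equals the misleading stream of the previous paragraph. This proves part 1.

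*Part 2.* The agents first flood their declared models through the graph. They then proceed in one of two ways.

- If $\max_\ell C_\ell\ge\rho C$, the first maximizer becomes the *leader*. It floods the posterior computed from its own symbols and a uniform prior, and every agent adopts it. No message depends on any other agent's symbols.
- Otherwise, the agents run the guarded rule, delayed by the length of the initial phase.

A fixed delay changes neither exponents nor limits. The leader's posterior has error exponent at least $C_\ell\ge\rho C$ by the Chernoff bound. Together with Theorem 2, this shows that the protocol is $\rho$-efficient.

Now let $\rho\le\rho_0$, and fix a listening attack. There are three cases.

If the leader is normal, then $C_\ell\ge\rho C>0$, and both states are learned.

If the leader is the adversary, then its symbols, all messages and all beliefs have the same joint law in both states. The events that all agents eventually prefer $\theta_1$ and that all eventually prefer $\theta_2$ are disjoint. The two probabilities of being misled therefore sum to at most one.

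If there is no leader, then $C\le C_k+C^n<\rho C+C^n$. Since $\rho\le\rho_0<1$,

$$\rho\,C<\frac\rho{1-\rho}\,C^n\le S^\star.$$

Consider the state $\theta$ with $S(\theta,\varphi)=S^\star$. Whatever the adversary feeds, the normal agents alone give $\liminf_iX_i(\varphi)\ge S^\star>\rho C$ a.s. By Lemma 3 this state is learned, so one of the two probabilities is zero. ∎
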